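\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumptions}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{On the multipliers of EM algorithms and their proximal generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boundary theorem of Chr\'etien and Hero attaches multipliers of unspecified sign to the cluster points of Kullback proximal algorithms. For a class of degenerate constraints containing all polyhedra, we prove that the multiplier estimates converge whenever the iterates do. Their limit is the lexicographic center of the set of Karush-Kuhn-Tucker multipliers. It does not depend on the divergence, and it determines the rate at which each constraint becomes active. For a differentiable concave likelihood on a polyhedron, it follows that every barrier $\phi$-divergence leads to a global maximum. Without differentiability, this is true exactly under the logarithmic condition of Iusem, Svaiter and Teboulle. We also obtain convergence of the primal iterates of the modified barrier method for analytic convex programs.
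\end{abstract}

\section{Introduction}

Maximum likelihood estimation requires maximizing a log-likelihood $l(\theta)$ over a subset of $\R^n$. When the data are incomplete, the usual tool is the EM algorithm \cite{DLR}, whose interior cluster points were studied by Wu \cite{Wu}. Chr\'etien and Hero \cite{CH00,CH} embedded EM in the family of Kullback proximal algorithms
\begin{equation}\label{kpp}
\theta^{k+1}\in{\rm argmax}_{\theta}\; l(\theta)-\beta_kI(\theta,\theta^k),\qquad
I(\theta,\bar\theta)=\sum_{a=1}^m t_a(\theta)\,\phi\Big(\frac{t_a(\bar\theta)}{t_a(\theta)}\Big),
\end{equation}
where $\theta$ ranges over the set on which all the $t_a$ are positive. Their main result \cite[Theorem 4.2.1]{CH} states that a cluster point $\theta^*$ on the boundary satisfies
\begin{equation}\label{kkt}
\nabla l(\theta^*)+\sum_a\lambda_a\nabla t_a(\theta^*)=0,\qquad \lambda_at_a(\theta^*)=0\quad(1\le a\le m)
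\end{equation}
for some real numbers $\lambda_a$.

The Karush-Kuhn-Tucker (KKT) conditions also require $\lambda\ge0$. Without this sign, (\ref{kkt}) does not distinguish maximizers from minimizers. The sign is asserted in \cite[Remark 4.2.2]{CH} for linearly independent active gradients. Independence is restrictive for EM, since a vanishing mixture weight annihilates many posterior probabilities at once. Moreover, both statements need additional hypotheses, as we show in Section \ref{sharp}.

Put $h(\sigma)=\sigma\phi(1/\sigma)$. Each iteration produces the multiplier estimates
\begin{equation}\label{est}
\lambda_a^k=-\beta_k\,h'\big(t_a(\theta^{k+1})/t_a(\theta^k)\big).
\end{equation}
The classical way to obtain the sign is to average them. This works when
\begin{equation}\label{log}
\text{there is }\kappa>0\text{ such that }h'(\sigma)\le\kappa\log\sigma\text{ for all }\sigma>0,
\end{equation}
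because the logarithms telescope. Condition (\ref{log}) underlies the convex theory of Iusem, Svaiter and Teboulle \cite{IST,Teb}. For the dual methods of multipliers, averaging gives ergodic results on the primal sequence \cite{TB,PT}. The closest result we know on the estimates themselves is due to Powell \cite{Pow}: for linear programs and the modified logarithmic barrier, they converge to a Chebyshev center. In the nonconvex case, Tseng \cite{Tse} treated the orthant in low dimensions. Convergence of the iterates under hypotheses of Kurdyka-\L ojasiewicz type is studied by Noll \cite{Noll} for EM, and in \cite{CS,CFS} for Bregman methods.

Our results are as follows. The first concerns a general $C^1$ likelihood and requires neither (\ref{log}) nor linear independence. If the iterates converge, or merely if the relevant gradients are constant on the cluster set, then under a constraint qualification that we call balance the whole sequence $(\lambda^k)$ converges. The limit is nonnegative, has maximal support, and is the lexicographic center of the solutions of (\ref{kkt}). Second, for concave $l$ on a polyhedron these hypotheses hold automatically, and all cluster points are global maximizers. In \cite{CH} this was proved for interior cluster points. Third, (\ref{log}) is necessary and sufficient for the last conclusion to extend to nondifferentiable concave $l$. Finally, the same method extends Powell's theorem from linear programs to analytic convex programs.

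Section \ref{frame} fixes the framework. Section \ref{mult} contains the convergence argument for the estimates. Section \ref{bdry} proves the main theorem and examines its hypotheses, and Section \ref{app} gives two applications.

\section{The Kullback proximal framework}\label{frame}

\subsection{EM as a proximal algorithm}

Suppose that the hidden variables take finitely many values, and let the $t_a(\theta)$ be their posterior probabilities. The {\em Kullback kernel} is
$$\phi(\tau)=\tau\log\tau-\tau+1,\qquad h(\sigma)=\sigma-1-\log\sigma .$$
With this kernel and $\beta_k=1$, iteration (\ref{kpp}) is EM \cite[Proposition 1]{CH00}. In \cite{CH} the terms of $I$ carry positive weights. By homogeneity, we absorb these weights into the $t_a$.

\subsection{Notations and assumptions}

The following assum!ptions are in force unless otherwise stated.

\begin{ass}\label{ass}{\rm
(i) The functions $l$ and $t_a$ are $C^1$ on an open set $D_l\subset\R^n$. The iterates exist, belong to $D=\{\theta\in D_l: t_a(\theta)>0\ \forall a\}$, and stay in a compact subset of $D_l$.

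(ii) The kernel $\phi:(0,\infty)\to[0,\infty)$ is convex and $C^1$, and it vanishes exactly at $1$. It has the barrier property $h'(0+)=-\infty$.

(iii) $0<\beta_-\le\beta_k\le\beta_+<\infty$.}
\end{ass}

Apart from the barrier property, (ii) is the class of kernels considered in \cite{CH}. The function $h$ is convex, $h'(\sigma)$ has the sign of $\sigma-1$, and $h'(\infty)=\phi(0+)$. We do not assume that $(\beta_k)$ converges. The case $\liminf\beta_k=0$ is elementary when $\phi(0+)<\infty$: the inequality $l(\theta^{k+1})\ge l(\theta)-\beta_kI(\theta,\theta^k)$ then shows that all cluster points are global maximizers.

We write $\Omega$ for the set of cluster points, and
$$x_a^k=t_a(\theta^k),\qquad \sigma_a^k=x_a^{k+1}/x_a^k,\qquad I_k=I(\theta^{k+1},\theta^k)=\sum_ax_a^kh(\sigma_a^k).$$
An index $a$ is {\em active} at $\theta^*$ if $t_a(\theta^*)=0$.

\begin{defn}
The constraints are {\em balanced} at $\theta^*$ if every nonzero $c\in\R^m$ which is supported on the active indices and satisfies $\sum_ac_a\nabla t_a(\theta^*)=0$ also satisfies
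\begin{equation}\label{bal}
\sum_ac_at_a(\theta)=o\Big(\sum_a|c_a|t_a(\theta)\Big)\qquad(\theta\to\theta^*,\ \theta\in D).
\end{equation}
\end{defn}

\begin{lem}\label{exbal}
Balance holds if the $t_a$ are affine, if the active gradients are independent, or more generally if every subfamily of active gradients has constant rank near $\theta^*$. If $(s_j)$ is balanced and $t_a=w_as_{j(a)}$ with $w_a$ positive and $C^1$, then $(t_a)$ is balanced.
\end{lem}

{\bf Proof}. Choose $B\subset{\rm supp}\,c$ indexing a basis of the span of the $\nabla t_a(\theta^*)$, $a\in{\rm supp}\,c$. By the constant rank theorem, $\sum c_at_a$ is locally a $C^1$ function of $(t_b)_{b\in B}$. This function vanishes at $0$ together with its differential, which gives (\ref{bal}).

For the last assertion, put $\tilde c_j=\sum_{j(a)=j}c_aw_a(\theta^*)$. Then $\sum\tilde c_j\nabla s_j(\theta^*)=0$, and
$$\sum c_at_a=\sum\tilde c_js_j+o\Big(\sum|c_a|t_a\Big),\qquad \sum|\tilde c_j|s_j=O\Big(\sum|c_a|t_a\Big).$$
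The balance of $(s_j)$ concludes the proof. \hfill$\Box$

\medskip
For $\mu,\lambda\in\R^m$, write $\mu\prec\lambda$ if the increasing rearrangement of $\mu$ is lexicographically smaller than that of $\lambda$. Clearly,
\begin{equation}\label{lex}
\mu=\lambda\text{ outside }W\quad\text{and}\quad\min_{a\in W}\mu_a<\min_{a\in W}\lambda_a\qquad\Longrightarrow\qquad\mu\prec\lambda .
\end{equation}
An element $\lambda$ of a set is its {\em lexicographic center} if $\mu\prec\lambda$ for every other element $\mu$. This notion appears in \cite{Pow}, in the study of exponential penalty paths \cite{CSM}, and as the nucleolus in game theory. Our identification of the center follows the idea of Kohlberg's criterion \cite{Koh}.

\subsection{General properties}

The first order condition in (\ref{kpp}) reads
\begin{equation}\label{foc}
\nabla l(\theta^{k+1})+\sum_a\lambda_a^k\nabla t_a(\theta^{k+1})=0 .
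\end{equation}
The next lemma is essentially contained in \cite{CH}.

\begin{lem}\label{basic}
The sequence $l(\theta^k)$ is nondecreasing, $\sum_kI_k<\infty$, and $x^{k+1}-x^k\to0$. Along any subsequence on which $x_a^k$ stays away from zero, $\sigma_a^k\to1$ and $\lambda_a^k\to0$.
\end{lem}

{\bf Proof}. Comparison with $\theta=\theta^k$ gives $l(\theta^{k+1})-l(\theta^k)\ge\beta_-I_k$, and $l(\theta^k)$ is bounded. By convexity, for each $\epsilon>0$ there is $C_\epsilon$ such that $|\sigma-1|\le\epsilon+C_\epsilon h(\sigma)$ for all $\sigma>0$. Thus $|x_a^{k+1}-x_a^k|\le\epsilon x_a^k+C_\epsilon I_k$, and the remaining assertions follow. \hfill$\Box$

\section{Analysis of the multiplier estimates}\label{mult}

\subsection{Boundedness}

\begin{lem}\label{bound}
Let the constraints be balanced at every point of $\Omega$. Assume either that $\theta^{k+1}-\theta^k\to0$, or that each $\nabla t_a$ is constant on $\Omega\cap\{t_a=0\}$. Then $(\lambda^k)$ is bounded, and (\ref{kkt}) has a real solution at every $\theta^*\in\Omega$.
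\end{lem}

{\bf Proof}. Suppose that $\|\lambda^k\|\to\infty$ along a subsequence. We may assume that $\lambda^k/\|\lambda^k\|\to c$, $\theta^k\to\theta^\circ$ and $\theta^{k+1}\to\theta^*$. By Lemma \ref{basic}, these two points have the same active indices, and $c$ is supported on them. By hypothesis, they have the same active gradients. Hence (\ref{foc}) gives $\sum c_a\nabla t_a=0$ at both points.

By (\ref{bal}), $c$ has entries of both signs, and the quotient
$$\sum_{c_a>0}c_ax_a\Big/\sum_{c_a<0}|c_a|x_a$$
tends to $1$ both for $x=x^k$ and for $x=x^{k+1}$. However, $\sigma_a^k\to0$ when $c_a>0$, and eventually $\sigma_a^k>1$ when $c_a<0$. This is a contradiction. The last assertion follows by taking limits in (\ref{foc}). \hfill$\Box$

\subsection{Convergence}

The central step concerns numerical sequences only. We state it in that form because it will also be used for a nondifferentiable objective.

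\begin{prop}\label{key}
Let $h$ and $(\beta_k)$ satisfy Assumptions \ref{ass}(ii) and (iii). Let $(x^k)$ be a bounded sequence in $(0,\infty)^m$ with $x^{k+1}-x^k\to0$, and suppose that the numbers $\lambda_a^k=-\beta_kh'(x_a^{k+1}/x_a^k)$ are bounded. Assume the following property.

{\rm (P)} Let $T$ be a nonempty set of indices and $S=\sum_{a\in T}x_a^{k+1}$. Suppose that, along a subsequence,
$$\lambda^k\to\lambda,\qquad S\to0,\qquad S/x_b^{k+1}\to0\ \ (b\notin T),\qquad x_a^{k+1}/S\to p'_a\ \ (a\in T).$$
Then $\sum_{a\in T}p'_a(\mu_a-\lambda_a)\le0$ for every cluster point $\mu$ of $(\lambda^k)$ that agrees with $\lambda$ outside $T$.

Then $(\lambda^k)$ converges to some $\lambda^*\ge0$. Moreover, $x_b^k/x_a^k\to0$ whenever $\lambda_b^*>\lambda_a^*$.
\end{prop}

The idea is that an iteration moves mass towards the indices with small estimates, so that the mean of $\lambda^k$ with weights $x^k$ nearly decreases. This controls the largest coordinates. We then delete the largest coordinate and repeat. Since its index may change infinitely often, the induction is on ranks and not on indices.

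\medskip
{\bf Proof}. By the barrier property, the ratios $\sigma_a^k$ are bounded below by some $\sigma_{\min}>0$. At each time, rank the indices by decreasing $x_a^k$, with ties broken by a fixed rule.

Call a subsequence {\em good} if, along it, the rankings at times $k$ and $k+1$ are constant and the quantities
$$\beta_k,\quad x^k,\quad\lambda^k,\quad\lambda^{k+1},\quad\sigma_a^k,\quad x_a^k/x_b^k,\quad x_a^{k+1}/x_b^{k+1}$$
converge, the last three in $[0,\infty]$. Every subsequence contains a good one. Denote the limits of $\lambda^k$, $\lambda^{k+1}$ and $\sigma^k$ by $\lambda$, $\lambda'$ and $\sigma$. Since $h'$ is nondecreasing and continuous on $(0,\infty]$,
\begin{equation}\label{mono}
\lambda_a>\lambda_b\quad\Longrightarrow\quad\sigma_a<\sigma_b .
\end{equation}
Put $a$ and $b$ in the same {\em layer} at time $k$ if $x_a^k/x_b^k$ has a finite nonzero limit. Each layer occupies consecutive ranks. Let $B_j$ and $B'_j$ be the layers containing rank $j$ at times $k$ and $k+1$ respectively.

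\medskip
{\bf Claim A}. {\em For each $j$ there is $r_j\ge0$ such that, along every good subsequence, $B_j=B'_j$ and $\lambda=r_j$ on $B_j$.}

\medskip
Applied to a good subsequence of the shifted times $k+1$, this claim also gives $\lambda'=r_j$ on $B'_j$. We assume it for all ranks smaller than $j$. Let $T_k$ be the set of indices of rank at least $j$ at time $k$, and put
$$S_k=\sum_{a\in T_k}x_a^k,\qquad p_a^k=\frac{x_a^k}{S_k}\,1_{a\in T_k},\qquad R_k=\langle p^k,\lambda^k\rangle .$$
Along a good subsequence, $p^k\to p$ and $p^{k+1}\to p'$, with supports contained in $B_j$ and $B'_j$. Also $R_k\to R=\langle p,\lambda\rangle$ and $R_{k+1}\to R'=\langle p',\lambda'\rangle$.

\medskip
{\bf Claim B}. {\em We have $R'\le R$. If equality holds, then $\lambda=R$ on $B_j\cup B'_j$, and $R$ belongs to a finite set $E$ that does not depend on the subsequence.}

\medskip
{\bf Proof of Claim B}. By induction, $U=\bigcup_{i<j}B_i$ occupies the first $|U|$ ranks at both times. On $U$ we have $\lambda_a=\lambda'_a\in\{r_1,\dots,r_{j-1}\}$.

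{\em Case 1: $|U|\ge j$.} Then $B_j=B'_j=B_{j-1}$ and $R=R'=r_{j-1}$.

In the other cases $|U|=j-1$. Then $T_k=T_{k+1}$ is the complement $T$ of $U$, and the supports of $p$ and $p'$ are exactly $B_j$ and $B'_j$.

{\em Case 2: $S_k$ has a positive limit.} Since $x^{k+1}-x^k\to0$, both $B_j$ and $B'_j$ consist of the indices with $\lim x_a^k>0$. On these indices $\lambda=\lambda'=0$, so $R=R'=0$.

{\em Case 3: $S_k\to0$.} Then $S_{k+1}\to0$, and $S_{k+1}/x_b^{k+1}\to0$ for $b\in U$. Property (P) with $\mu=\lambda'$ gives $R'\le\langle p',\lambda\rangle$. For $a,b\in T$ with $\lambda_a>\lambda_b$, the identity $p_b^kp_a^{k+1}=(\sigma_a^k/\sigma_b^k)\,p_a^kp_b^{k+1}$ passes to the limit, and $\sigma_a/\sigma_b\in[0,1)$ by (\ref{mono}). Therefore
$$R-R'\ \ge\ \sum_{a,b}p_ap'_b(\lambda_a-\lambda_b)\ =\sum_{\lambda_a>\lambda_b}p_ap'_b\Big(1-\frac{\sigma_a}{\sigma_b}\Big)(\lambda_a-\lambda_b)\ \ge\ 0 .$$
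If $R=R'$, then $p_ap'_b=p_bp'_a=0$ whenever $\lambda_a>\lambda_b$. Thus $\lambda$ is constant on $B_j\cup B'_j$, with value $R$.

It remains to count these values. Consider a second good subsequence in Case 3 for which equality holds, with limits $\tilde\lambda$ and $\tilde R$. Suppose that it has the same $T$, the same $B'_j$, and the same limiting estimates on $U$. Property (P) with $\mu=\tilde\lambda$ gives $\tilde R\le R$, and symmetry gives $\tilde R=R$. There are only finitely many choices for $T$, for $B'_j$ and for the values on $U$. This proves Claim B. \hfill$\Box$

\medskip
{\bf Proof of Claim A}. Suppose that the bounded sequence $(R_k)$ does not converge. Choose $\rho\notin E$ strictly between its lower and upper limits. Then $R_k<\rho\le R_{k+1}$ for infinitely many $k$. Along a good subsequence of these times, $R\le\rho\le R'\le R$. Hence $\rho\in E$, a contradiction. So $R_k$ has a limit $r_j$, and Claim B gives $\lambda=r_j$ on $B_j\cup B'_j$ along every good subsequence.

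Suppose that $r_j<0$. Then only Case 3 can occur. On $B_j$ we have $h'(\sigma_a)\ge-r_j/\beta_+$, so $\sigma_a\ge1+\delta$ for some $\delta>0$ independent of the subsequence. Since $S_{k+1}/S_k=\sum_ap_a^k\sigma_a^k$ in Case 3, we obtain $\liminf S_{k+1}/S_k\ge1+\delta$ for the whole sequence. This contradicts the boundedness of $(x^k)$. Thus $r_j\ge0$.

The equality $B_j=B'_j$ is already known in Cases 1 and 2. In Case 3, $r_j\ge0$ gives $\sigma_{\min}\le\sigma_a\le1$ on $B_j\cup B'_j$. For $a\in B_j$ and $b\in B'_j$ we then have, up to constant factors,
$$x_b^k\lesssim x_a^k\asymp x_a^{k+1}\lesssim x_b^{k+1}\asymp x_b^k .$$
So $a$ and $b$ share a layer at both times, and $B_j=B'_j$. \hfill$\Box$

\medskip
By Claim A, $\lambda=\lambda'\in\{r_1,\dots,r_m\}^m$ along every good subsequence. Hence $\lambda^{k+1}-\lambda^k\to0$, and the bounded sequence $(\lambda^k)$ has finitely many cluster points, all nonnegative. It therefore converges to some $\lambda^*\ge0$. If $\lambda_b^*>\lambda_a^*$, then (\ref{mono}) gives $\limsup\sigma_b^k/\sigma_a^k<1$, whence $x_b^k/x_a^k\to0$. \hfill$\Box$

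\section{Analysis of boundary cluster points}\label{bdry}

\subsection{Cluster points are KKT points with central multipliers}

We can now prove the main result. Its hypothesis (b) holds in particular whenever the iterates converge.

\begin{thm}\label{main}
Assume that

{\rm(a)} the constraints are balanced at every point of $\Omega$;

{\rm(b)} $\nabla l$ is constant on $\Omega$, and each $\nabla t_a$ is constant on $\Omega\cap\{t_a=0\}$.

\noindent Then the estimates (\ref{est}) converge to a vector $\lambda^*$, and the following hold at every $\theta^*\in\Omega$.

{\rm(i)} The vector $\lambda^*$ is nonnegative and solves (\ref{kkt}). Thus $\theta^*$ is a KKT point.

{\rm(ii)} The vector $\lambda^*$ is the lexicographic center of the set of real solutions of (\ref{kkt}). Its support contains that of every nonnegative solution.

{\rm(iii)} If $\beta_k\to\beta^*$ and $\phi$ is strictly convex, then
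$$t_a(\theta^{k+1})/t_a(\theta^k)\longrightarrow (h')^{-1}(-\lambda_a^*/\beta^*).$$
For the Kullback kernel, this limit is $\beta^*/(\beta^*+\lambda_a^*)$.
\end{thm}

{\bf Proof}. Lemmas \ref{basic} and \ref{bound} provide all the hypotheses of Proposition \ref{key} except (P). Let $g$ and $v_a$ be the constant gradients in (b), with $v_a=0$ if $t_a$ does not vanish on $\Omega$. By (\ref{foc}) and Lemma \ref{basic}, every cluster point $\mu$ of $(\lambda^k)$ satisfies $g+\sum\mu_av_a=0$.

In the situation of (P), pass to a further subsequence along which $\theta^{k+1}\to\theta^*$. All indices of $T$ are active at $\theta^*$. The vector $c=\mu-\lambda$ is supported in $T$ and satisfies $\sum c_a\nabla t_a(\theta^*)=\sum c_av_a=0$. Dividing (\ref{bal}) by $S$ gives $\sum_Tp'_ac_a=0$. So (P) holds, and $\lambda^k\to\lambda^*\ge0$. Assertion (i) now follows from (\ref{foc}) and Lemma \ref{basic}, and (iii) follows from (\ref{est}).

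For (ii), let $\mu\ne\lambda^*$ solve (\ref{kkt}) at $\theta^*$. Put
$$c=\mu-\lambda^*,\qquad W={\rm supp}\,c,\qquad s=\min_{a\in W}\lambda_a^*,\qquad W_0=\{a\in W:\lambda_a^*=s\}.$$
By Proposition \ref{key}, $x_b^k/x_a^k\to0$ for $a\in W_0$ and $b\in W\setminus W_0$. If $c$ were positive on $W_0$, we would have $\sum c_ax_a^k\sim\sum|c_a|x_a^k$, contrary to (\ref{bal}). Thus $\mu_a<s$ for some $a\in W_0$, and (\ref{lex}) gives $\mu\prec\lambda^*$. Finally, if $\mu_b>0=\lambda_b^*$ for some $b$, then $s=0$, and so $\mu$ has a negative entry. \hfill$\Box$

\medskip
In particular, $t_a(\theta^k)$ decays geometrically if and only if some KKT multiplier is positive at the index $a$.

\begin{rem}{\rm
The proof uses only the relation $x^{k+1}-x^k\to0$ and equation (\ref{foc}) up to an error tending to zero. For convergent sequences it therefore covers inexact steps, as well as explicit steps in which $\nabla l(\theta^k)$ replaces $\nabla l(\theta^{k+1})$. Taking $h'=\log$ and affine $t_a$, we obtain convergence of the multipliers, and the rates (iii), for convergent entropic Bregman gradient sequences such as those studied in \cite{CS,CFS}.}
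\end{rem}

\subsection{Concave likelihoods on polyhedra}

We next show that concavity supplies hypothesis (b). The connectedness argument below is familiar from the analysis of affine scaling methods, and the use of the relative entropy as a quasi-Fej\'er function comes from \cite{IST,Teb}.

\begin{cor}\label{conc}
Let $D_l$ be convex, and let the $t_a$ be affine with gradients spanning $\R^n$.

{\rm(i)} If $l$ is concave, the conclusions of Theorem \ref{main} hold, and every cluster point maximizes $l$ on $\{\theta\in D_l:t_a(\theta)\ge0\ \forall a\}$.

{\rm(ii)} If $l$ is quasiconcave, and $\phi$ is $C^3$ near $1$ with $\phi''(1)>0$, then $(\theta^k)$ converges and the conclusions of Theorem \ref{main} hold. If moreover $l$ is concave, then $\max l-l(\theta^k)=o(1/k)$.
\end{cor}

{\bf Proof}. (i) Lemma \ref{basic} gives $\theta^{k+1}-\theta^k\to0$, so $\Omega$ is connected. Let $\theta,\theta'\in\Omega$ have the same active indices. By Lemma \ref{bound}, $\langle\nabla l(\theta),\theta'-\theta\rangle=0$. Also $l(\theta)=l(\theta')$. Hence $\nabla l(\theta)$ is a supergradient at $\theta'$, and so it equals $\nabla l(\theta')$. Thus $\nabla l$ takes finitely many values on the connected set $\Omega$, and is constant there. Theorem \ref{main} applies, and KKT points of a concave program are maximizers.

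(ii) With $\kappa=\phi''(1)$, we have $h'(\sigma)=\kappa\log\sigma+O((\sigma-1)^2)$ and $h(\sigma)\sim\kappa(\sigma-1)^2/2$ near $1$. Fix $\theta^*\in\Omega$ and put $\xi_a=t_a(\theta^*)$. With the convention $0\log0=0$, define
$$\Psi_k=\sum_a\Big(\xi_a\log\frac{\xi_a}{x_a^k}-\xi_a+x_a^k\Big),\qquad G_k=\beta_k^{-1}\langle\nabla l(\theta^{k+1}),\theta^*-\theta^{k+1}\rangle .$$
Both are nonnegative, the second by quasiconcavity. By (\ref{foc}),
$$\kappa(\Psi_{k+1}-\Psi_k)+G_k=\sum_a\xi_a\big(h'(\sigma_a^k)-\kappa\log\sigma_a^k\big)+\sum_ax_a^k\big(\kappa(\sigma_a^k-1)-\sigma_a^kh'(\sigma_a^k)\big).$$

By Lemma \ref{bound}, the ratios are at least some $\sigma_{\min}>0$. On $[\sigma_{\min},\infty)$ we have $\kappa(\sigma-1)-\sigma h'(\sigma)\le Ch(\sigma)$, so the second sum is at most $CI_k$. Choose $\delta>0$ such that $\Psi_k\le\delta$ implies $x^k\ge\xi/2$. If $\Psi_k\le\delta$ and $k$ is large, then $\sigma_a^k$ is close to $1$ whenever $\xi_a>0$, and the first sum is also $O(I_k)$. For such $k$,
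$$\kappa\Psi_{k+1}+G_k\le\kappa\Psi_k+C'I_k .$$
Since $\liminf\Psi_k=0$ and $\sum I_k<\infty$, induction shows that this inequality holds for all large $k$. It follows that $\Psi_k\to0$ and $\sum G_k<\infty$. Hence $\theta^k\to\theta^*$. For concave $l$, the nonincreasing sequence $l(\theta^*)-l(\theta^{k+1})$ is at most $\beta_+G_k$. It is therefore summable, and so it is $o(1/k)$. \hfill$\Box$

\medskip
For example, the corollary covers the symmetric $\chi^2$ kernel $\phi(\tau)=(\tau-1)^2(\tau+1)/\tau$, which violates (\ref{log}).

\subsection{The role of the hypotheses}\label{sharp}

In all the examples below, $\beta_k=1$. Each objective can be made coercive, as required in \cite{CH}, by subtracting the squared distance to a large ball. This does not affect the iterates.

\medskip
{\bf A constraint qualification is needed.} Take the Kullback kernel, $t_1=y$, $t_2=x^3-y$ and $l=-x$. Direct maximization shows that the step from $(\bar x,\bar y)$ to $(x,y)$ satisfies $y/x^3=\bar y/\bar x^3$ and $x+3x^3=3\bar x^3$. The iterates therefore tend to the origin. There the active gradients are $(0,\pm1)$ and $\nabla l=(-1,0)$, so (\ref{kkt}) has no real solution. Thus \cite[Theorem 4.2.1]{CH} also needs a qualification.

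\medskip
{\bf An auxiliary sequence.} The other examples share one construction. Let $\sigma_i>0$ be periodic in $i$ with period $N$, and assume $\nu=(\sigma_1\cdots\sigma_N)^{1/N}<1$. Put $q(y)=\delta y+y^2$ and $y^0=\delta$. Let $y^{k+1}$ maximize $Y_k(y)=-q(y)-y^kh(y/y^k)$ over $y>0$. Then
\begin{equation}\label{clock}
-h'(y^{k+1}/y^k)=q'(y^{k+1})\in[\delta,3\delta],\qquad Y_k(y)\le Y_k(y^{k+1})-(y-y^{k+1})^2 .
\end{equation}
Fix $\delta>0$ so small that $\sqrt\nu\le y^{k+1}/y^k\le\rho$ for some $\rho<1$. For small $\eta>0$, the intervals $J_k=[(1-\eta)y^k,(1+\eta)y^k]$ are separated by gaps of length comparable to $y^k$. Put $\xi_a^k=\epsilon\prod_{i=0}^{k-1}\sigma_{a+i}$. With positive constants independent of $\epsilon$ and $k$,
\begin{equation}\label{small}
\xi_a^k\le C\epsilon(y^k)^2,\qquad (y-y^k)^2\ge c\max(y,y^k)^2\quad(y>0,\ y\notin J_k).
\end{equation}
We always take $\epsilon>0$ sufficiently small.

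\medskip
{\bf Hypothesis (b) cannot be dropped.} For any kernel, take $N=2$ and $\sigma_0<1<\sigma_1$ with $\sigma_0\sigma_1<1$. Let $\chi:\R\to[h'(\sigma_0),h'(\sigma_1)]$ be $C^1$ and equal to $h'(\sigma_i)$ within distance $1/4$ of $i$, for $i=0,1$. Let $\zeta:(0,\infty)\to[0,1]$ be $C^1$, equal to $k\bmod2$ on $J_{k+1}$, with $\zeta'(y)=O(1/y)$. Use the constraint functions $y$ and $x$, and the $C^1$ objective
$$l(y,x,z)=-q(y)+x\chi(z)-y^2(z-\zeta(y))^21_{y>0}.$$

We claim that $\theta^{k+1}=(y^{k+1},\xi_0^{k+1},k\bmod2)$ solves (\ref{kpp}). It is optimal in the region where $y\in J_{k+1}$ and $|z-(k\bmod2)|\le1/4$. Outside this region, the terms that do not involve $x$ lose at least $c'(y^k)^2$. The terms that involve $x$ gain at most $C'\xi_0^k$, because $\chi\le h'(\sigma_1)$. So (\ref{small}) proves the claim.

At the cluster point $(0,0,1)$ the active gradients are independent, and the multiplier of $x$ is $-h'(\sigma_1)<0$. This is a counterexample to \cite[Remark 4.2.2]{CH}.

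\medskip
Finally, we determine exactly when condition (\ref{log}) is needed. Recall that the Mangasarian-Fromovitz condition asks for a vector $w$ with $\langle\nabla t_a(\theta^*),w\rangle>0$ for all active $a$. The sufficiency parts below use the averaging argument of \cite{IST,Teb}. The new assertion is necessity.

\begin{thm}\label{iff}
Fix a kernel satisfying Assumption \ref{ass}(ii).

{\rm(i)} Condition (\ref{log}) holds if and only if, for all affine $t_a$ and all finite concave $l$ on $\R^n$, differentiable or not, the cluster points of every bounded sequence (\ref{kpp}) are maximizers.

{\rm(ii)} Suppose that $\phi(0+)<\infty$. Condition (\ref{log}) holds if and only if, for all $C^1$ data, every limit of (\ref{kpp}) that satisfies the Mangasarian-Fromovitz condition is a KKT point.
\end{thm}

{\bf Proof}. {\em Sufficiency in} (i). Equation (\ref{foc}) holds with a bounded supergradient in place of $\nabla l$. The proofs of Lemmas \ref{basic} and \ref{bound} thus give $\langle\lambda^k,x^{k+1}\rangle\to0$. For any feasible $\theta$,
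$$l(\theta)-l(\theta^{k+1})\le\langle\lambda^k,x^{k+1}-t(\theta)\rangle\le o(1)+\kappa\beta_k\sum_at_a(\theta)\log\sigma_a^k .$$
If $l(\theta)>\lim l(\theta^k)$, it follows that $\sum_at_a(\theta)\log x_a^k\to\infty$, which is impossible.

{\em Sufficiency in} (ii). The estimates are bounded below by $-\beta_+\phi(0+)$. Taking the inner product of (\ref{foc}) with $w$ shows that they are bounded. Their averages with weights $1/\beta_k$ therefore have a cluster point, which solves (\ref{kkt}). It is nonnegative, because $\sum_{k<K}\lambda_a^k/\beta_k\ge-\kappa\log(x_a^K/x_a^0)$ is bounded below.

{\em Necessity.} If (\ref{log}) fails, there are $\sigma_-<1<\sigma_+$ with $h'(\sigma_+)/\log\sigma_+>h'(\sigma_-)/\log\sigma_-$. Choose positive integers $n_\pm$ such that
$$\frac{|h'(\sigma_-)|}{h'(\sigma_+)}<\frac{n_+}{n_-}<\frac{|\log\sigma_-|}{\log\sigma_+}.$$
Let $\sigma_1,\dots,\sigma_N$ consist of $n_+$ copies of $\sigma_+$ and $n_-$ copies of $\sigma_-$. Then $\nu<1$ and $\gamma=\sum_{i=1}^Nh'(\sigma_i)>0$.

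For (i), let the constraint functions be the coordinates of $(y,x)\in\R\times\R^N$, and let $\theta^k=(y^k,\xi_1^k,\dots,\xi_N^k)$. Define $l=\inf_{k\ge1}\ell_k$, where
$$\ell_k(y,x)=-q(y)+(y-y^k)^2+\sum_{a=1}^Nh'(\sigma_{a+k-1})(x_a-\xi_a^k).$$
The $\ell_k$ are affine with bounded coefficients, so $l$ is finite and concave. By (\ref{small}), $\ell_i(\theta^k)\ge\ell_k(\theta^k)$ for all $i$. Hence $\nabla\ell_k$ is a supergradient of $l$ at $\theta^k$. By (\ref{clock}), it equals the gradient of the convex function $I(\cdot,\theta^{k-1})$ at $\theta^k$. So $(\theta^k)$ satisfies (\ref{kpp}), and it tends to $0$. However, $l(0,s,\dots,s)=l(0)+\gamma s$, so $0$ is not a maximizer.

For (ii), choose $C^1$ functions $\psi_a$ on $\R$, for $1\le a\le N$, which vanish for $y\le0$ and equal $\xi_a^k$ on $J_k$. By (\ref{small}), we may require $0\le\psi_a(y)\le C\epsilon y^2$ and $|\psi_a'(y)|\le C\epsilon|y|$. On $\R^2$, take
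$$t_0=y,\qquad t_a=x+\psi_a(y),\qquad l(y,x)=\gamma x-q(y),\qquad\theta^k=(y^k,0).$$
Let $F=l-I(\cdot,\theta^k)$. In the term of index $a\ge1$, bound $h$ below by its tangent at $\sigma_{a+k}$. The terms in $x$ cancel, and (\ref{clock}) gives
$$F(y,x)-F(\theta^{k+1})\le-(y-y^{k+1})^2-\sum_{a=1}^Nh'(\sigma_{a+k})\big(\psi_a(y)-\xi_a^{k+1}\big).$$
The sum vanishes on $J_{k+1}$. Elsewhere it is dominated by the square, by (\ref{small}). So $(\theta^k)$ satisfies (\ref{kpp}) and tends to the origin. There the active gradients are the two coordinate vectors, and the Mangasarian-Fromovitz condition holds. Since $\partial l/\partial x=\gamma>0$, the origin is not a KKT point. \hfill$\Box$

\section{Applications}\label{app}

\subsection{Mixture proportions under linear constraints}

Consider a mixture of known densities, and let $f_{ij}>0$ be the value of density $j$ at observation $i$. Let the weight vector $s(\theta)$ be affine and injective in $\theta$, with $\sum_js_j=1$. For example, it may range over the contingency tables with prescribed margins, a polytope that can have degenerate vertices. Here
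$$g_i=\sum_jf_{ij}s_j,\qquad l=\sum_i\log g_i,\qquad t_{ij}=f_{ij}s_j/g_i .$$

\begin{cor}
For every kernel and relaxation sequence allowed by Assumptions \ref{ass}, the conclusions of Theorem \ref{main} hold for this model, and all cluster points are maximum likelihood estimates.
\end{cor}

{\bf Proof}. The constraints are balanced by Lemma \ref{exbal}. Since $s_j$ is proportional to $t_{1j}/f_{1j}$, the map $t$ is injective on the compact polytope $\{s\ge0\}$. Hence $\theta^{k+1}-\theta^k\to0$, the set $\Omega$ is connected, and Lemma \ref{bound} applies.

Two cluster points with the same active indices satisfy $l(\theta)=l(\theta')$ and $\langle\nabla l(\theta),\theta'-\theta\rangle=0$. Strict concavity of the logarithm gives $g(\theta)=g(\theta')$. Thus $g$ takes finitely many values on $\Omega$, and is constant there. Now $\nabla l=\sum_{ij}(f_{ij}/g_i)\nabla s_j$, and $\nabla t_{ij}=(f_{ij}/g_i)\nabla s_j$ where $s_j=0$. So hypothesis (b) holds. The resulting KKT points are maximizers by concavity. \hfill$\Box$

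\medskip
For EM itself, convergence to the maximum is classical \cite{CT}. Theorem \ref{main} adds that each ratio $s_j(\theta^{k+1})/s_j(\theta^k)$ converges, with limit $1/(1+\lambda_{ij}^*)$ for any $i$. This holds even at degenerate vertices, where the KKT equations alone do not determine these rates.

\subsection{Methods of multipliers}

Theorem \ref{iff} shows that a nondifferentiable objective needs some structure. We now treat a broad class of such objectives. Consider the program
\begin{equation}\label{cp}
\min f(z)\quad\text{subject to}\quad g_a(z)\le0\quad(1\le a\le m),
\end{equation}
and its dual function $l(\theta)=\inf_z\{f(z)+\langle\theta,g(z)\rangle\}$. Near the boundary of the orthant, $l$ may be nondifferentiable or infinite. The method of multipliers with kernel $\phi$ generates $z^k\in\R^d$ and $\theta^k\in(0,\infty)^m$ such that
\begin{equation}\label{mm}
\nabla f(z^{k+1})+\sum_a\theta_a^{k+1}\nabla g_a(z^{k+1})=0,\qquad g_a(z^{k+1})=\beta_kh'(\theta_a^{k+1}/\theta_a^k).
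\end{equation}
The Kullback kernel gives Polyak's modified barrier method \cite{Pol}, and $h'=\log$ gives the exponential method \cite{TB}.

\begin{thm}\label{mmthm}
Let $f$ and the $g_a$ be convex and real analytic on $\R^d$. Suppose that (\ref{cp}) has a strictly feasible point and a nonempty compact set of solutions. Let Assumptions \ref{ass}(ii) and (iii) hold, and let $(z^k,\theta^k)$ satisfy (\ref{mm}).

{\rm(i)} The sequence $(z^k)$ is bounded if $\phi(0+)<\infty$, as is the case for the Kullback kernel. It is bounded for every kernel if $f$ is quadratic and $g$ is affine.

{\rm(ii)} Whenever $(z^k)$ is bounded, it converges to a solution $z^*$. This solution is characterized by $-g(\tilde z)\prec-g(z^*)$ for every other solution $\tilde z$.
\end{thm}

{\bf Proof}. Put $x^k=\theta^k$, so that $\lambda^k=-g(z^{k+1})$. By (\ref{mm}), $g(z^{k+1})$ is a supergradient of $l$ at $\theta^{k+1}$. Hence $(\theta^k)$ satisfies (\ref{kpp}) with $t_a(\theta)=\theta_a$, and
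\begin{equation}\label{val}
f(z^{k+1})=l(\theta^{k+1})+\langle\theta^{k+1},\lambda^k\rangle .
\end{equation}
For $k\ge1$, the values $l(\theta^k)$ are finite, nondecreasing, and at most the optimal value. Strict feasibility then bounds $(\theta^k)$, and the proof of Lemma \ref{basic} applies. In particular, $\min(\theta_a^{k+1},|\lambda_a^k|)\to0$.

(i) Suppose that $\|z^{k+1}\|\to\infty$ and $z^{k+1}/\|z^{k+1}\|\to v$ along a subsequence. Convexity gives $\lambda_a^k\le C(1+\|z^{k+1}\|)$, so (\ref{val}) gives $f(z^{k+1})\le o(\|z^{k+1}\|)$. Thus $v$ is a direction of recession of $f$. If $\phi(0+)<\infty$, then $g_a(z^{k+1})\le\beta_+\phi(0+)$, and $v$ is also a direction of recession of every $g_a$. This contradicts the compactness of the solution set.

In the quadratic case, $\langle\nabla f,v\rangle$ is constant. The numbers $c_a=\langle\nabla g_a,v\rangle$ are not all zero, again by compactness. By (\ref{mm}), $\langle c,\theta^k\rangle$ is constant for $k\ge1$. Yet along the subsequence, $\theta_a^{k+1}-\theta_a^k$ eventually has the sign of $c_a$ whenever $c_a\ne0$. This is a contradiction.

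(ii) Call a function {\em flat} along $v$ if it is constant on every line of direction $v$. An analytic convex function that is constant on a nontrivial segment is constant on the line containing it. By convexity it is then flat in that direction. This property plays a similar role in the study of central paths \cite{MZ}.

By (\ref{val}), $f(z^k)\to\lim l(\theta^k)$. To verify (P), take a cluster point $z$ of $z^{k+1}$ along the given subsequence, and a cluster point $\tilde z$ of $(z^k)$ with $g(\tilde z)=-\mu$. We may assume that $v=\tilde z-z\ne0$. Each of the functions $f$ and $g_b$, $b\notin T$, takes the same value at $z$ and $\tilde z$. So each of them is either flat along $v$ or has a negative derivative at $z$ in the direction $v$.

Take the inner product of the first equation in (\ref{mm}) with $v/S$. The terms indexed by $T$ stay bounded. Every other term is either zero or tends to $-\infty$. Hence all the other terms are zero, and in the limit $\sum_Tp'_a\langle\nabla g_a(z),v\rangle=0$. Convexity gives $\sum_Tp'_a(g_a(\tilde z)-g_a(z))\ge0$, which is (P).

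Proposition \ref{key} now yields $\lambda^k\to\lambda^*\ge0$. So every cluster point $z$ is feasible. Since $f(z)=\lim l(\theta^k)$, it is a solution by weak duality.

Let $\tilde z\ne z$ be any other solution, and let $v=\tilde z-z$. Then $f$ is flat along $v$. By compactness of the solution set, the set $W$ of indices $a$ for which $g_a$ is not flat along $v$ is nonempty. Moreover,
$$\sum_{a\in W}\theta_a^{k+1}\langle\nabla g_a(z^{k+1}),v\rangle=0 .$$
By Proposition \ref{key}, the weights of the indices that minimize $\lambda^*$ on $W$ dominate all the other weights in this sum. One of these indices must therefore satisfy $\langle\nabla g_a(z),v\rangle\ge0$. Since $g_a$ is convex and not flat along $v$, we get $g_a(\tilde z)>g_a(z)$. By (\ref{lex}), $-g(\tilde z)\prec-g(z)$. At most one solution has this property, so $(z^k)$ converges. \hfill$\Box$

\section{Conclusions}

Under the hypotheses of Theorem \ref{main}, a Kullback proximal algorithm selects one nonnegative multiplier at its cluster points. This multiplier is determined by the problem and the cluster point, and it governs the approach to the boundary. The logarithmic condition on the kernel is superfluous for differentiable concave likelihoods on polyhedra, and is exactly what is required for general concave ones.

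Two points are left open. Hypothesis (b) cannot be removed for $C^1$ data, but we have not determined whether it can be removed for all analytic models. In Theorem \ref{mmthm}, boundedness of the primal sequence remains an assumption when $\phi(0+)=\infty$ and the program is not quadratic.

\end{document}
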